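\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\nH}{\mathsf{H}}
\newcommand{\nI}{\mathsf{I}}
\newcommand{\TM}{\mathsf{M}}
\newcommand{\Lav}{L_{\mathrm{av}}}
\newcommand{\Lwc}{L_{\mathrm{wc}}}

\begin{document}
\title{No Algorithm Computes the Zero-error Rate Region of\\
the Diamond Network for Arbitrary Demand Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider zero-error computation of a function of three independent, uniformly distributed messages over the four-node diamond network. This network is the standard first case beyond trees, and several outer bounds are known for an arbitrary demand function. We prove that no algorithm can determine its rate region from the function table, even approximately. The same is true of its computation capacity.

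From a Turing machine we construct a demand function and a threshold. If the machine halts, a fixed-length code meets the threshold on all four edges. Otherwise, the optimal variable-length load on the busier edge into the terminal exceeds the threshold by any prescribed number of bits per computation, even when the other two edges are unconstrained. The alphabets are finite but depend on the machine and on the prescribed gap. Consequently, no effectively computable family of outer bounds is tight for all demand functions on this network. The proof uses the undecidability of subgroup tests due to Bowen, Chapman, Lubotzky and Vidick.
\end{abstract}

\section{Introduction}
In network function computation, messages are generated at several nodes of a directed acyclic graph, and one terminal must evaluate a given function of them. The basic question is how much each edge has to carry when many instances are encoded together. For independent messages on a tree, the zero-error answer can be read from the function table. Two realizations of the messages behind an edge are equivalent if they give the same function value whatever the other messages are. The edge must describe the equivalence class, and this is also enough \cite{AFKZ,KK}.

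Beyond trees, a message can reach the terminal along two routes, and the encoders on those routes can use it to coordinate. The usual test case is the \emph{diamond network}, with edges
\[
(s_3,s_1),\qquad (s_3,s_2),\qquad (s_1,t),\qquad (s_2,t).
\]
Each node $s_u$ observes a message $X_u$, and the terminal $t$ wants $f(X_1,X_2,X_3)$. Tripathy and Ramamoorthy \cite{TR} studied the zero-error rate region of variable-length codes on this network, for independent uniform messages and an arbitrary $f$. They gave a procedure that turns a function table into an outer bound, and showed that it is tight for the sum over $GF(2)$.

It is natural to look for a refinement of that procedure which is always tight. The network is fixed, its links are noiseless, there is one decoder, and the messages are independent. We show that no such refinement exists: approximating the region is enough to solve the halting problem. This remains true when $s_1$ and $s_2$ are both given $X_3$ for free.

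\subsection{Related work}
Appuswamy \emph{et al.} \cite{AFKZ} used the arithmetic sum on the diamond to show that the computation capacity can lie below the min-cut. Improved general bounds were given in \cite{HTYG,GYYL}. Variable-length codes for this network were studied in \cite{TR16,TR}. Guang, Yang and Zhang \cite{GYZ} later obtained clique-entropy bounds for uniquely decodable codes on arbitrary networks, again with the diamond as their example. A related zero-error problem with a common observation is treated in \cite{ST}.

Undecidability is known for several coding problems in which the network, or the number of random variables, is part of the input. These include solvability of network coding \cite{Li}, entropic representability of matroids \cite{KY}, membership in the closed entropy cone \cite{Yashfe}, and a threshold problem for index coding \cite{Bag}. Wydaeghe \cite{Wyd} constructs a Gaussian relay network with noncomputable capacity, and also describes recent results for discrete relay and interference channels. To our knowledge, the computability question for the diamond with independent uniform messages has not been settled before.

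Our source of hardness is the theorem on subgroup tests that disproved the Aldous--Lyons conjecture \cite{BCLV,BCV}. Such tests have also been used to study quantum capacity \cite{QC}. We borrow three further tools: conditionally independent copies, as in \cite{ZY}; the Fourier analysis of the linearity test \cite{BLR,BCHKS}; and the idea of conditional disclosure by one-time pads \cite{GIKM}.

\subsection{Main contributions}
\begin{itemize}
\item We reduce the halting problem, with an arbitrarily large gap in bits, to zero-error computation on the diamond (Theorem~\ref{thm:main}). One construction covers both fixed-length and variable-length codes. Its alphabets are finite but unbounded.
\item It follows that every effective family of converse bounds is loose by an arbitrarily large number of bits for some demand function (Corollary~\ref{cor:main}). This excludes single-letter characterizations of the usual kind with computable cardinality bounds.
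\item We show how one terminal can enforce any number of decoding requirements on the same block code. The difficulty is that a memoryless source selects a different requirement at each position of the block. In our code, neighboring positions with different requirements disclose data to each other at no cost. The converse uses only inputs on which the requirement is constant.
\end{itemize}
Section~\ref{sec:form} gives the model and states the result. Section~\ref{sec:diamond} embeds a system of decoding requirements in the diamond, and Section~\ref{sec:tests} constructs such a system from a Turing machine. Section~\ref{sec:concl} lists open questions.

\section{Problem formulation}\label{sec:form}
We follow the model of \cite{TR}, with a binary code alphabet and logarithms to base $2$. The messages $X_1,X_2,X_3$ are independent, memoryless and uniform on a finite alphabet $\mathcal A$. The demand function $f:\mathcal A^3\to\mathcal B$ is given by its table.

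\begin{definition}
A \emph{code} of block length $k$ assigns a binary string to each edge. The strings $\bm Z_{31}$ and $\bm Z_{32}$ are functions of $X_3^k$. For $u=1,2$, the string $\bm Z_u$ on $(s_u,t)$ is a function of $(X_u^k,\bm Z_{3u})$. For every input, $(\bm Z_1,\bm Z_2)$ must determine all $k$ values of $f$.
\end{definition}

\begin{definition}
The \emph{rate region} $\mathcal R(f)$ consists of the tuples $(R_{31},R_{32},R_1,R_2)$ such that, for every $\epsilon>0$, there are codes of arbitrarily large block length $k$ in which each $\bm Z_e$ has expected length at most $k(R_e+\epsilon)\log|\mathcal A|$.
\end{definition}

We measure the communication load in bits per computation. Put
\[
\Lav(f)=\log|\mathcal A|\cdot\inf\{\max(R_1,R_2):(R_{31},R_{32},R_1,R_2)\in\mathcal R(f)\}.
\]
This quantity places no constraint on the edges leaving $s_3$. Let $\Lwc(f)$ be the infimum of $k'/k$ over codes in which all four strings have fixed length $k'$. The \emph{computation capacity} is $\log|\mathcal A|/\Lwc(f)$. Repeating a fixed-length code shows that $\Lav(f)\le\Lwc(f)$.

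\begin{example}\label{ex:sum}
Suppose $s_1$ knows a vector $U$, node $s_2$ knows a vector $V$, and $t$ wants $U+V$ over a finite field. The encoders may send $U-g$ and $V+g$, where $g$ is any function of the whole block $X_3^k$. The choice of $g$ affects neither the lengths nor the answer. If $t$ happens to learn $V$ in some other way, it also learns $g$. We will use this freedom to pass information between positions of a block.
\end{example}

\subsection{Statement of the result}
\begin{theorem}\label{thm:main}
There is an algorithm that takes a Turing machine $\TM$ and a positive integer $\Gamma$, and outputs finite alphabets $\mathcal A,\mathcal B$, a function $f:\mathcal A^3\to\mathcal B$ and an integer $\ell$ with the following properties.
\begin{enumerate}
\item If $\TM$ halts, then $\Lwc(f)\le\ell$.
\item If $\TM$ does not halt, then every code, of every block length $k$, satisfies
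$\max\{H(\bm Z_1),H(\bm Z_2)\}>k(\ell+\Gamma)$. In particular, $\Lav(f)\ge\ell+\Gamma$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:main}
Let $f$ range over all finite function tables, and fix any positive integer $\Gamma$.
\begin{enumerate}
\item No algorithm approximates $\Lav(f)$, or $\Lwc(f)$, to within $\Gamma$ bits. Hence none approximates the computation capacity, or $\mathcal R(f)\cap[0,2]^4$ in Hausdorff distance, to a requested accuracy.
\item It is undecidable whether a given rational tuple $(R,R,R,R)$ belongs to $\mathcal R(f)$.
\item Suppose a procedure, given $f$, prints a finite or infinite list of rational lower bounds on $\Lav(f)$ or on $\Lwc(f)$. Then for some $f$ every printed number is at most $\Lav(f)-\Gamma$.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
For 1), apply Theorem~\ref{thm:main} with gap $2\Gamma+1$. The infimum defining $\Lav$ can be restricted to $[0,2]^4$, since every node can forward all that it knows at rate at most $2$. For 2), choose a rational $R$ with $\ell<R\log|\mathcal A|<\ell+1$. If 3) failed, the procedure would print a number larger than $\ell$ exactly when $\TM$ does not halt. The non-halting machines would then be recursively enumerable.
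\end{IEEEproof}

Part 3) applies to the procedure of \cite{TR}. It also applies to any minimum of a rational linear combination of entropies over auxiliary variables with computable cardinality bounds, subject to Markov and decodability constraints, since such a minimum can be approximated from below.

\section{Embedding a test system in the diamond network}\label{sec:diamond}
\subsection{Test systems}
Let $\F=GF(q)$, where $q$ is a power of two. Positions in a block are called \emph{letters}. At block length $k$, the symbols $\nH$ and $\nI$ denote entropy and mutual information divided by $k\log q$.

\begin{definition}
A \emph{test system} consists of integers $n\ge\rho\ge1$ and $m\ge2$, and functions $\alpha_j,\beta_j:\F^n\to\F^n$ for $j=2,\dots,m$. These functions act letter by letter on blocks $D=(D^{(1)},\dots,D^{(k)})\in(\F^n)^k$.
\begin{itemize}
\item A \emph{local solution of degree $\Delta$} consists of a block length $k$, a graph of maximum degree at most $\Delta$ on the letters, and a map $M:(\F^n)^k\to\F^{\rho k}$. For all $i$ and $j$, the value $\beta_j(D^{(i)})$ must be a function of $M(D)$ and of the values $\alpha_j(D^{(i')})$, where $i'$ is $i$ or a neighbor of $i$.
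\item An \emph{$\eta$-solution} consists of a block length $k$, a random block $D$ and a finitely valued random variable $Q$ such that
\[
\nH(D|Q)\ge n-\rho-\eta,\qquad \nH(\beta_j(D)\mid\alpha_j(D),Q)\le\eta\quad(2\le j\le m).
\]
\end{itemize}
\end{definition}

The next lemma is proved in Section~\ref{sec:tests}.

\begin{lemma}\label{lem:tests}
From $\TM$ one can compute $n,\rho,m,\Delta$ and a rational $\eta\in(0,1]$ with the following property. For every power of two $q$ with $\log q\ge1/\eta$, one can compute a test system with these parameters that has a local solution of degree $\Delta$ if $\TM$ halts, and has no $\eta$-solution otherwise.
\end{lemma}

\subsection{The demand function}
Fix a test system, a degree $\Delta\ge1$ and $\eta\in(0,1]$. Put $\epsilon=\eta/8$. We use \emph{levels} $0,1,\dots,m$, with $\alpha_j$ and $\beta_j$ empty at the two \emph{low} levels $j=0,1$. Choose integers $b_j,c_j$ in increasing order of $j$ so that $b_0$ is even, $b_0$ divides every $b_j$, and
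\begin{equation}\label{eq:par}
c_0=c_1=0,\qquad c_j=\Delta n(b_0+\dots+b_{j-1})\quad(j\ge2),\qquad b_j\ge\frac{c_j+4n+3}{\epsilon}.
\end{equation}
Put $c=c_m$ and $P=b_1+\dots+b_m$, and choose an integer $N\ge(m+1)(2c+2n+1)/\epsilon$. None of these numbers depends on $q$.

A \emph{tag of level $j$} is a pair $(j,\theta)$ with $0\le\theta<b_j$. A \emph{row} is an element $x\in\mathbb Z_{2P}$, and a \emph{column} is an element $y\in\mathbb Z_{2PN}$. The tag of the cell $(x,y)$ depends only on $z=(x-y)\bmod 2P$. The values $z=0,\dots,P-1$ receive the tags of levels $1,\dots,m$ in lexicographic order. A value $z\ge P$ receives the tag $(0,z\bmod b_0)$.

The message of $s_3$ is a vector $W$ over $\F$ with the following parts:
\begin{itemize}
\item a \emph{pad} $r_\tau\in\F^n$ for each tag $\tau$;
\item a \emph{data vector} $D_y\in\F^n$ and a \emph{carrier} $V_y\in\F^c$ for each column $y$;
\item a vector $E_{x,y}$ for each cell, of the length required by \eqref{eq:K}.
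\end{itemize}
Let $V_y^{\le j}$ be the first $c_j$ symbols of $V_y$, and let $V_y^{>j}$ be the rest. If $(x,y)$ has tag $\tau$ of level $j$, define
\begin{equation}\label{eq:K}
K_{x,y}=E_{x,y}+\bigl(D_y+r_\tau,\ \alpha_j(D_y),\ V_y^{\le j}\bigr).
\end{equation}
Write $K_x=(K_{x,y})_y$ and $E_y=(E_{x,y})_x$. Their lengths $|K_x|$ and $|E_y|$ do not depend on $x$ or $y$. Let $L$ be the length of $W$.

The message of $s_1$ is $(x,U)$, where $U\in\F^{L-|K_x|}$. The message of $s_2$ is $(y,E^\circ)$, where $E^\circ\in\F^{L-|E_y|-c-\rho}$. The first length is at least $c$, and the second is nonnegative. Vectors in $\F^c$ are extended by zeros when added to $U$. The demand is
\begin{equation}\label{eq:f}
f=\bigl(K_x,\ E_y,\ E^\circ,\ U+V_y,\ \beta_j(D_y)\bigr),\qquad j=\text{the level of }(x,y).
\end{equation}
To obtain one common alphabet, let $\mathcal A$ be the product of the three message sets, and let $f$ read only the appropriate factor of each argument.

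\begin{remark}
The terminal learns the bracket in \eqref{eq:K} for the selected cell. Through Example~\ref{ex:sum}, the carrier then opens a free channel of $c_j$ symbols. This channel can hold the neighbors' pads of lower levels, but is much too small for the pads of level $j$. It cannot usefully carry $D_y$, because $s_1$ must cancel its content without knowing $y$.
\end{remark}

\subsection{A fixed-length code}
\begin{lemma}\label{lem:ach}
If the system has a local solution of degree $\Delta$, then $\Lwc(f)\le L\log q+\lceil\log(2PN)\rceil$.
\end{lemma}
\begin{IEEEproof}
Use the block length, graph and map $M$ of the local solution. Node $s_3$ sends $W$ at every letter to both encoders. For each letter $i$, both form a vector $g^{(i)}\in\F^c$. For $j=0,\dots,m-1$ in turn, it lists all level-$j$ pads at all neighbors of $i$, filled with zeros to length $\Delta nb_j$. For $j\ge2$, its first $c_j$ symbols therefore contain the neighbors' pads of all levels below $j$.

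At letter $i$, node $s_1$ sends $(x,K_x,U-g^{(i)})$ and node $s_2$ sends $(y,E_y,E^\circ,V_y+g^{(i)})$. Node $s_2$ also sends $M(D)$, where $D^{(i)}$ is the data vector in the column selected at letter $i$. Apart from the row and column indices, every edge carries $kL$ field symbols.

The terminal obtains the first four entries of \eqref{eq:f} directly. At a letter $i$ with tag $\tau$ of level $j$, it also obtains $D^{(i)}+r_\tau$, $\alpha_j(D^{(i)})$ and $V_y^{\le j}$ from \eqref{eq:K}. The last of these reveals the first $c_j$ symbols of $g^{(i)}$. It remains to find $\beta_j(D^{(i)})$ when $j\ge2$.
\begin{itemize}
\item Suppose some neighbor $i'$ has a higher level. The known prefix of $g^{(i')}$ contains the pad used at $i$, so the terminal recovers $D^{(i)}$ itself.
\item Otherwise each neighbor $i'$ has level at most $j$. If its level is $j$, then $\alpha_j(D^{(i')})$ is already known. If its level is lower, the known prefix of $g^{(i)}$ contains the pad used at $i'$, so all of $D^{(i')}$ is known. The local solution now gives $\beta_j(D^{(i)})$.
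\end{itemize}
Thus decoding succeeds on every input.
\end{IEEEproof}

\subsection{Lower bound on the entropies}
\begin{lemma}\label{lem:conv}
If some code for $f$ satisfies $\nH(\bm Z_1),\nH(\bm Z_2)\le L+\epsilon$, then the system has an $\eta$-solution.
\end{lemma}
\begin{IEEEproof}
We run the code on several coupled inputs. Choose independent uniform shifts $\xi^{(1)},\dots,\xi^{(k)}\in\mathbb Z_{2PN}$. Row $x$ now stands for the sequence $(\xi^{(i)}+x\bmod2P)_i$, and column $y$ for $(\xi^{(i)}+y)_i$. Shift the row and column indices of $W$ in the same way. Since tags depend only on differences, \emph{the tag of a cell is the same at all $k$ letters}.

Draw uniform blocks $W$ and $U$. Draw an independent block $E^\circ$ for each column, and from now on regard it as part of $E_y$ and of $W$. Thus $E_y$ has $L-c-\rho$ symbols per letter. All entropies and independence statements below are conditional on the shifts and on the factors of $\mathcal A$ that $f$ ignores.

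Let $A_x$ be the output of $s_1$ in row $x$, and $B_y$ the output of $s_2$ in column $y$. Then $A_x$ is a function of $(U,W)$, and $B_y$ is a function of $W$. Each encoder separately sees its usual input distribution, so $\nH(A_x),\nH(B_y)\le L+\epsilon$. By the zero-error condition, $(A_x,B_y)$ determines the block of values \eqref{eq:f} in every cell.

We will use the following observation.
\begin{itemize}
\item[($*$)] If several rows meet column $y$ in cells with distinct tags of low level, then $E_y$ and the blocks $K_x$ of those rows are jointly uniform.
\end{itemize}
Indeed, each $K_{x,y}$ contains its own pad, and each other entry of $K_x$ contains its own $E$-vector. For a low cell it follows that $\nH(K_x,E_y,U+V_y)=2L-c-\rho$, and hence
\begin{equation}\label{eq:low}
\nH(A_x,B_y\mid K_x,E_y,U+V_y)\le c+\rho+2\epsilon.
\end{equation}

Let $\mathcal Y$ and $\mathcal Y'$ be the sets of columns congruent to $0$ and to $P$ modulo $2P$, respectively. Each has $N$ elements. For $1\le j\le m$, let $\mathcal X_j\subseteq\{0,\dots,P-1\}$ be the interval of $b_j$ rows that meet $\mathcal Y$ at level $j$. All these rows meet $\mathcal Y'$ at level $0$, and rows $0,1$ belong to $\mathcal X_1$.

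Let $W_{[j]}$ be all of $W$ except the vectors $V_y^{>j}$, $y\in\mathcal Y$, and $V_{y'}$, $y'\in\mathcal Y'$. It determines $K_x$ for $x\in\mathcal X_1\cup\mathcal X_j$. Write $W_y=(D_y,V_y,E_y)$, and let $r$ denote all the pads.

\smallskip\noindent\emph{Step 1: choosing two columns.}
Let $y\in\mathcal Y\cup\mathcal Y'$. Since $U+V_y$ is independent of $W$, inequality \eqref{eq:low} gives $\nH(B_y|E_y,K_x)\le c+\rho+2\epsilon$ for $x=0,1$. By ($*$), we have $\nI(B_y;K_0|E_y)\le\nI(B_y;K_0|E_y,K_1)$. Together these give
\begin{equation}\label{eq:two}
\nH(B_y|E_y)+\nH(B_y|W_{[1]})\le\nH(B_y|E_y,K_0)+\nH(B_y|E_y,K_1)\le2c+2\rho+4\epsilon.
\end{equation}
Inequality \eqref{eq:low} also gives $\nH(A_0|W_{[j]},U)\le2c+\rho+2\epsilon$, because revealing one carrier costs at most $c$.

For $(y,y')\in\mathcal Y\times\mathcal Y'$, put
\[
\iota_0=\nI(B_{y'};W_y\mid W_{y'},r),\qquad
\iota_j=\nI(A_0;V_y^{>j},V_{y'}\mid W_{[j]},U)\quad(1\le j\le m).
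\]
The $W_y$ are independent, so the sum of $\iota_0$ over $y$ is at most $\nH(B_{y'}|E_{y'})$. Likewise, the sum of $\iota_j$ over any perfect matching of $\mathcal Y$ with $\mathcal Y'$ is at most $\nH(A_0|W_{[j]},U)$. Each of these $m+1$ quantities therefore has average at most $(2c+2n+1)/N$. Fix $y,y'$ for which all are at most $\epsilon$, and put $B=(B_y,B_{y'})$.

Together with $(A_0,U)$, the message $B_y$ determines $V_y$, and $B_{y'}$ determines $V_{y'}$. Thus, for $1\le j\le m$,
\begin{equation}\label{eq:car}
\nH(B|W_{[j]})\ge2c-c_j-\epsilon,\qquad
\nH(B_{y'}|W_{[j]})\ge c-\epsilon,\qquad
\nH(B_y|W_{[1]})\ge c-\epsilon.
\end{equation}
Substitution in \eqref{eq:two} yields
\begin{equation}\label{eq:up}
\nH(B_y|E_y),\ \nH(B_{y'}|E_{y'})\le c+2n+1.
\end{equation}

\smallskip\noindent\emph{Step 2: removing the message of $s_1$.}
For $x\in\mathcal X_j$, put $\epsilon_x=\epsilon+\nI(K_x;B_{y'})$. The pair $(A_x,B_{y'})$ determines $(K_x,U+V_{y'})$, so
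\[
\nH(A_x\mid B_{y'},K_x,U+V_{y'})=\nH(A_x|B_{y'})-\nH(K_x,U+V_{y'}|B_{y'})\le\epsilon_x.
\]
Define $F_j=(E_y,\,V_y-V_{y'},\,\beta_j(D_y))$. It is a function of $(A_x,B_y,U+V_{y'})$. The variables $F_j,B,K_x$ are functions of $W$, whereas $U+V_{y'}$ is independent of $W$. Consequently,
\begin{equation}\label{eq:F}
\nH(F_j\mid B,K_x)\le\epsilon_x.
\end{equation}
Any $b_0$ consecutive rows of $\mathcal X_j$ have distinct tags in column $y'$. Summing over such rows and using ($*$), \eqref{eq:car} and \eqref{eq:up}, we get
\[
\sum_x\nI(K_x;B_{y'})\le\nI(W_{[j]};B_{y'}|E_{y'})\le2n+2\le b_0\epsilon.
\]
Since $b_0$ divides $b_j$, the average of $\epsilon_x$ over $\mathcal X_j$ is at most $2\epsilon$.

\smallskip\noindent\emph{Step 3: removing $K_x$.}
Let $C_1$ consist of $E_{y'}$, $D_{y'}$ and the pads of level $0$. For $j\ge2$, put
\[
C_j=\bigl(C_1,\ E_y,\ \alpha_j(D_y),\ V_y^{\le j}\bigr).
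\]
Given $C_j$, the blocks $K_x$, $x\in\mathcal X_j$, are independent. To see this, inspect their entries. The entry $K_{x,y'}$ is determined by $C_1$. The first part of $K_{x,y}$ contains a level-$j$ pad that is different for each $x$, and its other parts are determined by $C_j$. Every remaining entry contains its own $E$-vector. For $j=1$, the same inspection shows that the whole family is independent of $E_y$ given $C_1$. Hence, for all $j\ge1$,
\begin{equation}\label{eq:info}
\nI\bigl((K_x)_{x\in\mathcal X_j};B\mid C_j\bigr)
\le\nH(B|E_y,E_{y'})-\nH(B|W_{[j]})\le c_j+4n+3\le b_j\epsilon.
\end{equation}
For distinct $x,x'\in\mathcal X_j$, we have
\begin{align*}
\nH(F_j|B,C_j)
&\le\nH(F_j|B,C_j,K_x)+\nH(F_j|B,C_j,K_{x'})+\nI(K_x;K_{x'}|B,C_j)\\
&\le\epsilon_x+\epsilon_{x'}+\nI(K_x,K_{x'};B|C_j).
\end{align*}
The first inequality holds for any random variables. The second uses \eqref{eq:F} and conditional independence. Split $\mathcal X_j$ into $b_j/2$ pairs. By independence, the last terms sum to at most the left side of \eqref{eq:info}. Averaging gives
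\begin{equation}\label{eq:six}
\nH(F_j|B,C_j)\le6\epsilon\qquad(1\le j\le m).
\end{equation}

\smallskip\noindent\emph{Step 4: one conditioning variable for all tests.}
Put $G=(B_{y'},W_{y'},r)$ and $Q=(G,B_y,E_y,V_y)$. For $j\ge2$, the pair $(Q,\alpha_j(D_y))$ determines $(B,C_j)$. Thus \eqref{eq:six} gives $\nH(\beta_j(D_y)|\alpha_j(D_y),Q)\le6\epsilon$. For $j=1$ it gives $\nH(E_y,V_y|G,B_y)\le6\epsilon$. Finally, $\nH(W_y|G)=L+n-\rho-\iota_0$, so
\[
\nH(D_y|Q)\ge\nH(W_y|G)-\nH(B_y)-\nH(E_y,V_y|G,B_y)\ge n-\rho-8\epsilon.
\]
After the shifts and the ignored factors are added to $Q$, the pair $(D_y,Q)$ is an $\eta$-solution.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:main}}
Take the parameters of Lemma~\ref{lem:tests}, and compute $\epsilon,P,N$ as above. Choose a power of two $q$ with $\epsilon\log q\ge\lceil\log(2PN)\rceil+\Gamma$. Then $\log q\ge1/\eta$. Form $f$ from the test system over $GF(q)$, and put $\ell=L\log q+\lceil\log(2PN)\rceil$.

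If $\TM$ halts, Lemma~\ref{lem:ach} gives $\Lwc(f)\le\ell$. Otherwise Lemma~\ref{lem:conv} shows that every code has
\[
\max\{H(\bm Z_1),H(\bm Z_2)\}>k(L+\epsilon)\log q\ge k(\ell+\Gamma).
\]
A random binary string of entropy $H$ has expected length at least $H-O(\log(H+2))$; see \cite{LC} and \cite[Lemma~1]{TR}. Here $H=O(k)$, so $\Lav(f)\ge\ell+\Gamma$.\hfill$\blacksquare$

\section{Test systems from Turing machines}\label{sec:tests}
This section proves Lemma~\ref{lem:tests}. Let $\Omega=\{1,\dots,k\}\times\{0,1\}$, so that each letter has two \emph{points}. Let $J$ exchange the two points of each letter. An \emph{assignment} for a finite set $\Sigma$ of generators gives a permutation of $\Omega$ to each generator. Words over $\Sigma\cup\{J\}$ then act on $\Omega$, and $1$ denotes the empty word. A \emph{clause} is a finite nonempty set of words. Given a list of clauses, call a point \emph{bad} if some clause contains no word that fixes it.

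The next lemma is deduced from \cite{BCLV,BCV} in the Appendix.

\begin{lemma}\label{lem:clauses}
From $\TM$ one can compute $\Sigma$, a finite nonempty list of clauses and a rational $\delta>0$ such that the following holds. If $\TM$ halts, then for some $k$ an assignment has no bad points. Otherwise, for every $k$ and every assignment, at least a fraction $\delta$ of the points are bad.
\end{lemma}

\subsection{The tests and their local solution}
Let $\mathcal W$ consist of $1$, the generators, and all suffixes of words in the clauses. Let $u$ be the largest size of a clause. A \emph{link} is a tuple $\gamma=(\sigma;v_1,\dots,v_l;w)$ of one of two kinds:
\begin{itemize}
\item $(\sigma;v;\sigma v)$, where $\sigma\in\Sigma\cup\{J\}$ and $\sigma v\in\mathcal W$;
\item $(1;v_1,\dots,v_l;1)$, where $\{v_1,\dots,v_l\}$ is a clause.
\end{itemize}
A block $D$ is a list of \emph{slots}. Each slot is a vector in $\F^\Omega$, and so occupies two symbols per letter. The \emph{base slots} are $a$, $\lambda$ and $\bm e=(e_1,\dots,e_u)$. The \emph{derived slots} are $a^w$ for $w\in\mathcal W\setminus\{1\}$, $\mu^\sigma$ for $\sigma\in\Sigma$, and $e^\gamma$ for each link. Let $n$ be twice the number of slots, and $\rho$ twice the number of derived slots.

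Permutations act on slots by $(\pi z)_p=z_{\pi^{-1}p}$, and products of slots are pointwise. We write $a^1=a$, $\mu^1=\lambda$ and $\mu^J=J\lambda$. The tests, written $\alpha\to\beta$ and padded with zeros to length $n$, are as follows:
\begin{align}
&a\to a^w,\quad a^w\to a,\quad \lambda\to\mu^\sigma,\quad\mu^\sigma\to\lambda,\quad(a,\bm e)\to e^\gamma,\label{eq:T1}\\
&(\lambda,\ e_1+\lambda a^{v_1},\dots,e_l+\lambda a^{v_l})\to e^\gamma+\mu^\sigma a^w
\quad\text{for }\gamma=(\sigma;v_1,\dots,v_l;w).\label{eq:T2}
\end{align}
In \eqref{eq:T1}, $w$, $\sigma$ and $\gamma$ range over $\mathcal W$, $\Sigma$ and the links. All these functions act letter by letter.

\begin{lemma}\label{lem:local}
If some assignment has no bad points, the system has a local solution of degree $\Delta=4|\mathcal W|$.
\end{lemma}
\begin{IEEEproof}
Join two letters if a word of $\mathcal W$ maps a point of one to a point of the other. Fix a link $\gamma$ and a point $p$, and put $p'=\sigma^{-1}p$. There is an index $i$ with $w^{-1}p=v_i^{-1}p'$. This is automatic for the first kind of link, and holds for the second because $p$ is not bad. Choose one such index.

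Let $M(D)$ consist of the vectors $a^w-wa$ for $w\ne1$, the vectors $\mu^\sigma-\sigma\lambda$ for $\sigma\in\Sigma$, and, for every link and point, the symbol
\[
\zeta^\gamma_p=e^\gamma_p-e_{i,p'}+(\mu^\sigma_p-\lambda_{p'})a^w_p.
\]
There are $\rho k$ symbols in all. Since $M(D)$ determines $\mu^\sigma_p-\lambda_{p'}$, every test in \eqref{eq:T1} can be decoded locally. For \eqref{eq:T2}, use
\[
e^\gamma_p+\mu^\sigma_pa^w_p=\zeta^\gamma_p+(e_{i,p'}+\lambda_{p'}a^{v_i}_{p'})+\lambda_{p'}(a^w_p-a^{v_i}_{p'}).
\]
The difference $a^w_p-a^{v_i}_{p'}$ is determined by $M(D)$, because $w^{-1}p=v_i^{-1}p'$.
\end{IEEEproof}

\subsection{Recovering permutations from entropies}
Now let $(D,Q)$ be an $\eta$-solution, where $\log q\ge1/\eta$. For the rest of this section, $\nH$ and $\nI$ are conditional on $Q$ and normalized by $2k\log q$, so that a uniform slot has entropy $1$. For $S\subseteq\Omega$, let $\|S\|=|S|/(2k)$. Constants in $O(\eta)$ are computable from the clauses and do not depend on $k$, $q$ or $\eta$. Write $X\preceq X'$ if $\nH(X|X')=O(\eta)$, and $X\approx X'$ if this holds in both directions.

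Put $\Lambda=(\lambda,(\mu^\sigma)_{\sigma\in\Sigma})$ and $\bm a=(a^w)_{w\in\mathcal W}$, and let $Y$ list all slots outside $\Lambda$. By \eqref{eq:T1} and the lower bound on $\nH(D)$, the base slots have joint entropy at least $u+2-O(\eta)$. Using \eqref{eq:T1} again, we obtain
\begin{equation}\label{eq:base}
\nH(a^w)\ge1-O(\eta),\qquad\nH(\lambda|Y)\ge1-O(\eta),\qquad\nH(e_1,\dots,e_l|\bm a)\ge l-O(\eta).
\end{equation}

For a slot $z$ and a random set $S$, the variable $z_S$ records both $S$ and the restriction of $z$ to $S$. Every random set has entropy at most $1/\log q\le\eta$. Hence $\nH(z_S)\le\E\|S\|+\eta$, while $\nH(z)\le\nH(z_S)+1-\E\|S\|$. For arbitrary random sets $S,S'$, it follows that
\begin{equation}\label{eq:size}
\nH(a^w_S)=\E\|S\|+O(\eta),\qquad\nH(a^w_S|a^w_{S'})=\E\|S\setminus S'\|+O(\eta).
\end{equation}
Also, $(z_S,z_{S'})\approx z_{S\cup S'}$.

\begin{lemma}\label{lem:transport}
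On an extension of the probability space there are random sets $T_\sigma(S)$, for $S\subseteq\Omega$ and $\sigma\in\Sigma\cup\{1,J\}$, such that the following hold uniformly in $S$.
\begin{enumerate}
\item $\E\|T_\sigma(S)\|\ge\|S\|-O(\eta)$.
\item $a^w_{T_\sigma(S)}\preceq(a^{v_1}_S,\dots,a^{v_l}_S)$ for every link $(\sigma;v_1,\dots,v_l;w)$.
\item $T_1(S)\subseteq S$ and $T_J(S)\subseteq JS$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
For each $S$, draw a conditionally independent copy $\tilde\Lambda$ of $\Lambda$ given $(Q,Y,\lambda_{\Omega\setminus S})$. Then $(Q,Y,\tilde\Lambda)$ has the law of $(Q,Y,\Lambda)$, and $\tilde\lambda=\lambda$ outside $S$. Define
\[
T=T_\sigma(S)=\{p:\mu^\sigma_p\ne\tilde\mu^\sigma_p\}.
\]
Part 3) is immediate. By \eqref{eq:base},
\[
\nH(\lambda,\tilde\lambda|Y)=\nH(\lambda|Y)+\nH(\lambda|Y,\lambda_{\Omega\setminus S})\ge1+\|S\|-O(\eta).
\]
On the other hand, $\nH(\Lambda,\tilde\Lambda)\le\nH(\lambda,\tilde\lambda)+O(\eta)\le1+\|S\|+O(\eta)$. Therefore
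\begin{equation}\label{eq:ind}
\nI(\Lambda,\tilde\Lambda;Y)=O(\eta).
\end{equation}
Since $(\lambda,\tilde\lambda)\preceq(\mu^\sigma,\tilde\mu^\sigma)$ and $\nH(\mu^\sigma,\tilde\mu^\sigma)\le1+\E\|T\|+\eta$, part 1) follows as well.

For part 2), put $\Theta=(\Lambda,\tilde\Lambda,(e_i+\lambda a^{v_i})_{i\le l})$ and $\Phi=(a^{v_i}_S)_{i\le l}$. Together they determine each $e_i+\tilde\lambda a^{v_i}$. Applying \eqref{eq:T2} to both copies gives
\[
(e^\gamma+\mu^\sigma a^w,\ e^\gamma+\tilde\mu^\sigma a^w)\preceq(\Theta,\Phi).
\]
Subtract these two vectors and divide by $\mu^\sigma-\tilde\mu^\sigma$ on $T$. This shows that $a^w_T\preceq(\Theta,\Phi)$. By \eqref{eq:base} and \eqref{eq:ind},
\[
\nI(\Theta;\bm a)\le\nI(\Lambda,\tilde\Lambda;\bm a)+l-\nH(e_1,\dots,e_l\mid\bm a,\Lambda,\tilde\Lambda)=O(\eta).
\]
As $\Phi$ is a function of $\bm a$, and $a^w_T$ is a function of $(\bm a,T)$, we conclude that
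\[
\nH(a^w_T|\Phi)\le\nH(a^w_T|\Theta,\Phi)+\nI(\Theta;\bm a)+\nH(T)=O(\eta).
\]
\end{IEEEproof}

Call a random subset of $\Omega$ \emph{fair} if it is uniformly distributed and independent of the tuple consisting of $D$, $Q$ and all the maps $T_\sigma$. By averaging, Lemma~\ref{lem:transport} holds for fair sets, with $\E\|S\|$ in part 1). Parts 1) and 2), together with \eqref{eq:size}, give
\begin{equation}\label{eq:step}
a^{\sigma v}_{T_\sigma(S)}\approx a^v_S
\end{equation}
for every fair $S$ and every link $(\sigma;v;\sigma v)$.

\begin{lemma}\label{lem:perm}
For each $\sigma\in\Sigma$ there is a permutation $\pi_\sigma$, depending only on the random map $T_\sigma$, such that $\E\|T_\sigma(S)\triangle\pi_\sigma S\|=O(\eta)$ for every fair $S$.
\end{lemma}
\begin{IEEEproof}
Write $T=T_\sigma$. Take at most three fair sets $S_i$, coupled in any way. Equations \eqref{eq:step}, with $v=1$, and \eqref{eq:size} give
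\[
\E\Bigl\|\bigcup_iT(S_i)\Bigr\|=\E\Bigl\|\bigcup_iS_i\Bigr\|+O(\eta).
\]
Let $\chi_A(S)=(-1)^{|A\cap S|}$ and $\varphi_p(S)=\chi_{\{p\}}(T(S))$. Let $p$ be an independent uniform point. By inclusion--exclusion,
\begin{equation}\label{eq:mom}
\E\prod_i\varphi_p(S_i)=\E\prod_i\chi_{\{p\}}(S_i)+O(\eta).
\end{equation}
We apply this identity four times.

First take $S_1,S_2$ drawn independently of each other and of everything else, and $S_3=S_1\triangle S_2$. Expanding $\varphi_p=\sum_A\hat\varphi_p(A)\chi_A$ gives $\E\sum_A\hat\varphi_p(A)^3\ge1-O(\eta)$. Let $A_p$ maximize $\hat\varphi_p(A)$. Since $\sum_A\hat\varphi_p(A)^2=1$, we have $\E\hat\varphi_p(A_p)\ge1-O(\eta)$. Equivalently,
\begin{equation}\label{eq:blr}
\Pr\{\varphi_p(S)\ne\chi_{A_p}(S)\}=O(\eta)\qquad\text{for every fair }S.
\end{equation}
We may therefore replace $\varphi_p$ by $\chi_{A_p}$ in \eqref{eq:mom}.

Second, a single set gives $\Pr\{A_p=\emptyset\}=O(\eta)$. Third, obtain $S_2$ from $S_1$ by changing each membership independently with probability $1/4$. This gives $\E2^{-|A_p|}=1/2+O(\eta)$. It follows that $\Pr\{|A_p|\ne1\}=O(\eta)$.

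Finally, let $\Xi$ be the set of points $p'$ for which no $A_p$ equals $\{p'\}$. It depends only on $T$, so $S_2=S_1\triangle\Xi$ is fair. Whenever $|A_p|=1$, we have $\chi_{A_p}(S_1)=\chi_{A_p}(S_2)$. The expectation on the right of \eqref{eq:mom} is $1-2\E\|\Xi\|$. Hence $\E\|\Xi\|=O(\eta)$.

For each $p'\notin\Xi$, choose $p$ with $A_p=\{p'\}$ and put $\pi_\sigma p'=p$. This map is injective, so it extends to a permutation. The lemma follows from \eqref{eq:blr} and the bound on $\Xi$.
\end{IEEEproof}

\subsection{Proof of Lemma~\ref{lem:tests}}
If $\TM$ halts, Lemmas~\ref{lem:clauses} and~\ref{lem:local} give a local solution.

Conversely, suppose an $\eta$-solution exists. Put $\pi_J=J$. By parts 1) and 3) of Lemma~\ref{lem:transport}, the conclusion of Lemma~\ref{lem:perm} also holds for $J$. Define $\pi_w$ for words by composition. If $S$ is fair, so are $\pi_wS$ and $\pi_w^{-1}S$. Induction on the length of $w$, using \eqref{eq:size}, \eqref{eq:step} and Lemma~\ref{lem:perm}, gives
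\[
a^w_{\pi_wS}\approx a_S\qquad(w\in\mathcal W,\ S\text{ fair}).
\]
For a clause $\{v_1,\dots,v_l\}$, Lemma~\ref{lem:transport} now yields
\[
a_S\approx a_{T_1(S)}\preceq(a^{v_i}_S)_{i\le l}\approx(a_{\pi_{v_i}^{-1}S})_{i\le l}.
\]
By \eqref{eq:size}, $\E\|S\setminus\bigcup_i\pi_{v_i}^{-1}S\|=O(\eta)$. Given the permutations, a point fixed by none of the $\pi_{v_i}$ lies in this difference with probability at least $2^{-l-1}$.

Sum over the clauses. The random assignment $(\pi_\sigma)$ has an expected fraction at most $C\eta$ of bad points, for a computable constant $C$. Choose $\eta\le1$ with $C\eta<\delta$. Some assignment then has a fraction less than $\delta$ of bad points, so $\TM$ halts.\hfill$\blacksquare$

\section{Conclusions and future work}\label{sec:concl}
We have shown that the function table does not effectively determine the zero-error rate region of the diamond network, even for independent uniform messages. The obstruction applies to both average-case and worst-case coding. Exact effective characterizations on this network must therefore restrict the demand function.

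Several questions remain. Our alphabets and function ranges are very large, and the theorem says nothing about particular small functions such as the arithmetic sum, or about Boolean-valued demands. It rules out one algorithm for all functions, but does not exhibit a single function with a noncomputable optimal rate. The gap is large in bits but small relative to $\log|\mathcal A|$, so approximation within a fixed factor close to one is not excluded. The proof bounds $R_1$ and $R_2$ separately and does not settle the minimum sum rate. Finally, Lemma~\ref{lem:conv} uses correctness on jointly atypical inputs, so the vanishing-error problem needs another argument.

\appendices
\section{Proof of Lemma~\ref{lem:clauses}}
Let $\mathcal K$ be a finite subset of a finitely generated free group that acts on a finite set. The \emph{pattern} of a point is the set of elements of $\mathcal K$ that fix it. We use the following result, which combines Main Theorem~II of \cite{BCLV} with \cite[Theorem~1.1]{BCV}.

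\begin{theorem}[\cite{BCLV,BCV}]\label{thm:AL}
From a Turing machine one can compute a finitely generated free group, a finite nonempty subset $\mathcal K$, a family of forbidden subsets of $\mathcal K$, and a rational $\delta_0>0$ such that the following holds. If the machine halts, some action on a finite nonempty set has no point with a forbidden pattern. Otherwise, in every such action, at least a fraction $\delta_0$ of the points have forbidden patterns.
\end{theorem}

The cited papers use a distribution on finitely many challenges, each of which inspects a finite set of words. To obtain the form above, let $\mathcal K$ be the union of those sets, and forbid every pattern that fails a challenge of positive probability.

\begin{IEEEproof}[Proof of Lemma~\ref{lem:clauses}]
We first allow inverses in words. For every $w\in\mathcal K$, add three generators $h_{w,1},h_{w,2},h_{w,3}$. For every forbidden pattern $\mathcal P$, form the clause
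\[
(\mathcal K\setminus\mathcal P)\ \cup\ \{h_{w,i}Jh_{w,i}^{-1}w:\ w\in\mathcal P,\ i=1,2,3\}.
\]
A conjugate of $J$ has no fixed points. Therefore no word of this clause fixes a point with pattern $\mathcal P$.

Suppose an action has no forbidden patterns. Take two copies of it as $\Omega$. For each $w\in\mathcal K$, the pairs $\{p,wp\}$ with $wp\ne p$ form a graph of maximum degree at most two, and hence a union of three matchings. Each extends to a perfect matching of $\Omega$, and the corresponding involution is a conjugate of $J$. Choose the $h_{w,i}$ accordingly. Whenever $w$ moves $p$, one of the words $h_{w,i}Jh_{w,i}^{-1}w$ now fixes $p$. The pattern of $p$ differs from each forbidden $\mathcal P$. So either a word of $\mathcal K\setminus\mathcal P$ fixes $p$, or a word of $\mathcal P$ moves it. In both cases the clause contains a word that fixes $p$.

To remove inverses, introduce a new generator $\bar\sigma$ for each generator $\sigma$, replace $\sigma^{-1}$ by $\bar\sigma$, and add the clause $\{\sigma\bar\sigma\}$. The assignment just constructed extends with no bad points. Conversely, suppose an assignment has a fraction $\delta'$ of bad points. Then $\bar\sigma$ and $\sigma^{-1}$ differ on at most that fraction. Restoring the inverses changes the action of a word of length $l$ on at most a fraction $l\delta'$. If $l_0$ is the total length of all words in the clauses, at most a fraction $(1+l_0)\delta'$ of the points have forbidden patterns. By Theorem~\ref{thm:AL}, we may take $\delta=\delta_0/(1+l_0)$.
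\end{IEEEproof}
\end{document}
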